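\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\defn}[1]{\emph{\textbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tPr}{\widetilde{\Pr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Pigeonhole Proof of Chernoff Bounds and the Adaptive Bennett Inequality\\ (up to Constants in the Exponent)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernoff bounds are usually taught as a step beyond Chebyshev's inequality. Up to the constant in the exponent, they follow from it by the pigeonhole principle and one union bound.

We prove this for the adaptive form of Bennett's inequality, which concerns a martingale whose steps are at most $1$ and whose conditional variances sum to at most $v$. The argument has three features:
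\begin{itemize}[noitemsep]
\item a single counting lemma covers both small and large deviations;
\item the upper bound needs no moment beyond the second and no estimate for the exponential function;
\item if the steps lie in $[-1,1]$ and the variances sum to exactly $v$, a short change of measure gives a matching lower bound for small deviations.
\end{itemize}
This recovers the main theorems of Kuszmaul's combinatorial treatment of Chernoff bounds, with explicit constants and without its intermediate tail bounds.
\end{abstract}

\section{Introduction}

Why does a sum of many small random steps almost never stray far above its mean? The textbook answer is a calculation with moment-generating functions. Kuszmaul \cite{Kuszmaul} gave a combinatorial answer, which cuts the sum into blocks of equal variance, proves an exponential tail bound for each block, and combines the blocks through a Chernoff bound for geometric random variables.

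This paper cuts the sum into pieces of equal \emph{height}. To get far above its mean, the sum must complete many short climbs. The climbs share one supply of variance, so at least half of them use very little of it. By Chebyshev's inequality, each such climb is unlikely. A union bound finishes the proof. Three things are gained:
\begin{enumerate}
\item \textbf{Fewer parts.} There is no intermediate exponential bound, no lemma on geometric variables, and no separate handling of steps with large variance.
\item \textbf{No analysis.} The upper bound uses only Markov's inequality for a square, and counting.
\item \textbf{One argument.} Small and large deviations are two settings of the height of a climb. Adaptivity takes no extra work, so we prove the general case first.
\end{enumerate}
As in \cite{Kuszmaul}, the price is a constant factor in the exponent. Moment-generating functions give much better constants.

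\paragraph{What the bounds say.}
Consider a \defn{game} with $n$ steps. Before step $i$, a player looks at the past and picks a distribution on $\mathbb{R}$ with mean $0$ and some variance $v_i$. The step $X_i$ is then drawn from that distribution. We call $v_i$ the \defn{cost} of the step and $X=\sum_i X_i$ the \defn{total}. The game has \defn{budget} $v>0$ if $\sum_i v_i\le v$ on every play. In other words, the $X_i$ are martingale differences whose conditional variances sum to at most $v$.

Suppose that the budget is $v$ and that every step is at most $1$. Steps need not be bounded below. Theorem~\ref{thm:upper} gives a \defn{small-deviation bound} and a \defn{large-deviation bound}:
\begin{align*}
\Pr[X\ge k\sqrt v]&\le 2^{-k^2/100} &&\text{for } 1\le k\le\sqrt v,\\
\Pr[X\ge rv]&\le r^{-rv/100} &&\text{for } r\ge2 \text{ and } rv\ge1.
\end{align*}
If the steps lie in $[-1,1]$ and the costs always sum to exactly $v$, then Theorem~\ref{thm:lower} gives
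\[
\Pr[X\ge k\sqrt v/2]\ge 2^{-8k^2}\qquad\text{for }1\le k\le\sqrt v.
\]
These are Theorems 11 and 12 of \cite{Kuszmaul}, over their full ranges of parameters.

\paragraph{Paper outline.}
\begin{itemize}
\item \textbf{The Bare Proof (Section~\ref{sec:bare}).} This section contains the entire proof of both upper bounds and can be read alone.
\item \textbf{The Commentary (Section~\ref{sec:comment}).} We explain the shapes of the bounds and compare the proof with earlier ones.
\item \textbf{The Lower Bound (Section~\ref{sec:lower}).} We bias the steps linearly and apply Chebyshev's inequality once more.
\item \textbf{Coin Flips (Section~\ref{sec:coins}).} We deduce the classical statements, with matching lower bounds for fair and biased coins. These include Theorem 5, Proposition 10 and Corollary 13 of \cite{Kuszmaul}.
\end{itemize}

\paragraph{Background and past work.}
The upper bounds, with better constants, are due to Chernoff \cite{Chernoff}, Bennett \cite{Bennett} and Hoeffding \cite{Hoeffding} for independent steps, and to Freedman \cite{Freedman} for adaptive ones. Mulzer \cite{Mulzer} surveys five proofs of the basic bound. Some of the shortest work with products over subsets of the variables \cite{IK,LL,HH}; see \cite{SSV} for recent developments. As far as we know, those arguments have not been made to give the adaptive bound in terms of variance.

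The closest work is \cite{Kuszmaul}. From it we take the formulation as a game and the device of letting the player quit, which is one way to prove Kolmogorov's maximal inequality. Climbs appear there too, as the checkpoints in the ``Poor Man's Chernoff Bound.'' That argument allows each climb the whole budget, and so obtains only $2^{-\Omega(k)}$. Our change is to make the climbs share the budget.

Cutting a path at successive crossing times is an old idea. It underlies the inequality of Hoffmann-J{\o}rgensen \cite{HJ} and its refinements for independent summands \cite{KN,HM,KR}, which include Poisson-type bounds with a factor $1/K!$ for $K$ crossings. In the study of diffusions, Barlow and Bass \cite{BB} bound an exit time by splitting it into many crossing times, each of which is unlikely to be short. Lemma~\ref{lem:ladder} applies that principle with variance as the clock, and replaces their Laplace-transform estimate by the pigeonhole principle. We have not found this derivation of Bennett's inequality in the literature.

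Proving lower bounds by a change of measure goes back to Cram\'er \cite{Cramer}. Exponential changes of measure give precise asymptotics for martingales; see, for example, \cite{FGL}. Section~\ref{sec:lower} combines this method with the standard second-moment comparison of two measures. Its only economy is to use a linear weight, for which the drift can be read off exactly.

\section{The Upper Bound: The Bare Proof}\label{sec:bare}

We start with Chebyshev's inequality, in Cantelli's one-sided form.

\begin{lemma}[Chebyshev]\label{lem:cheb}
In any game with budget $w$, and for any $h>0$, we have $\Pr[X\ge h]\le \frac{w}{w+h^2}\le\frac{w}{h^2}$.
\end{lemma}
\begin{proof}
Each step has mean $0$ given the past. Hence $\E[X]=0$, and $\E[X_iX_j]=0$ for $i\ne j$, so $\E[X^2]=\E[\sum_i v_i]\le w$. Markov's inequality for $(hX+w)^2$ gives $\Pr[X\ge h]\le \frac{h^2w+w^2}{(h^2+w)^2}=\frac{w}{w+h^2}$.
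\end{proof}

The next lemma is the whole argument.

\begin{lemma}[Ladder Lemma]\label{lem:ladder}
In a game with budget $v$ and steps at most $1$, for every real $h>0$ and integer $m\ge1$,
\[
\Pr[X\ge 2m(h+1)]\le\left(\frac{4v}{mh^2}\right)^{m}.
\]
\end{lemma}
\begin{proof}
Cut the steps into consecutive \defn{climbs}: a climb is complete as soon as its steps sum to at least $h$, and then the next one begins. Call a climb \defn{cheap} if it is completed at a total cost of at most $v/m$.

\emph{A large total needs many cheap climbs.} Every climb, complete or not, gains less than $h+1$. So if $X\ge2m(h+1)$, then at least $2m$ climbs are completed. Fewer than $m$ of them can cost more than $v/m$. Thus at least $m$ of the first $2m$ climbs are cheap.

\emph{A cheap climb is unlikely.} Condition on the past at the start of a climb. Let the player continue from there, but have her quit (take only zero steps) once the climb is complete or her next step would raise its cost above $v/m$. She can do this because she knows $v_i$ before $X_i$ is drawn. The result is a game with budget $v/m$, whose total is at least $h$ whenever the climb is cheap. By Lemma~\ref{lem:cheb}, the climb is cheap with conditional probability at most $q=v/(mh^2)$.

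Conditioning on one climb after another, any $m$ specified climbs are all cheap with probability at most $q^m$. There are at most $2^{2m}$ ways to specify $m$ of the first $2m$ climbs, so the union bound gives $(4q)^m$.
\end{proof}

It remains to substitute values for $h$ and $m$.

\begin{theorem}[Adaptive Bennett Inequality]\label{thm:upper}
Consider a game with budget $v$ and steps at most $1$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $1\le k\le\sqrt v$, then $\Pr[X\ge k\sqrt v]\le 2^{-k^2/100}$.
\item If $r\ge2$ and $rv\ge1$, then $\Pr[X\ge rv]\le r^{-rv/100}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For $k<10$, Lemma~\ref{lem:cheb} gives the bound $1/2$, which suffices. Otherwise take $m=\lfloor k^2/100\rfloor\ge k^2/200$ and $h=4\sqrt{v/m}$. Since $m\le v$, we have $2m(h+1)\le10\sqrt{mv}\le k\sqrt v$. Lemma~\ref{lem:ladder} gives the bound $4^{-m}\le2^{-k^2/100}$.

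(b) For $rv<50$, Lemma~\ref{lem:cheb} gives the bound $v/(rv)^2\le1/r$, which suffices. Otherwise take $m=\lfloor rv/50\rfloor\ge rv/100$ and $h=24$. Then $2m(h+1)\le rv$ and $\frac{4v}{mh^2}\le\frac{400}{576r}\le\frac1r$. Lemma~\ref{lem:ladder} gives the bound $r^{-m}\le r^{-rv/100}$.
\end{proof}

\section{The Upper Bound: Commentary}\label{sec:comment}

Nothing in this section is needed for the proofs.

\subsection{Why the Bounds Have These Shapes}

Ignore constant factors, and suppose that the player wants to reach height $t$ in $m$ climbs. Each climb must gain $t/m$, and a typical one may spend $v/m$. Chebyshev's inequality allows this with probability about
\[
\frac{v/m}{(t/m)^2}=\frac{mv}{t^2}.
\]
The bound is this quantity raised to the power $m$. We therefore want as many climbs as possible, and two things limit their number.

First, each climb must remain unlikely, so $m$ can be at most about $t^2/v$. For $t=k\sqrt v$, this gives $k^2$ climbs of constant probability each, and hence $2^{-\Omega(k^2)}$.

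Second, a climb should not be shorter than a step, so $m$ can be at most about $t$. For $t=rv$, this gives $rv$ climbs of probability about $1/r$ each, and hence $r^{-\Omega(rv)}$. The two limits agree when $t$ is about $v$, which is where the regimes meet.

\subsection{What the Proof Leaves Out}

When the cost of each block is fixed, as in \cite{Kuszmaul}, a single block may gain enough to do the work of many. One must then control the whole tail of every block and count the ways to divide the deviation among the blocks. This is why that proof needs its two intermediate bounds.

When the gain of each climb is fixed, no climb can do the work of many, because a cost cannot be negative. One bit per climb, cheap or not, is then enough. A step of large variance also needs no attention, since it can only make its climb expensive.

The moment-generating-function proof is short as well. It establishes that $e^{\lambda x}\le1+\lambda x+(e^\lambda-1-\lambda)x^2$ for $x\le1$ and $\lambda>0$, builds an exponential supermartingale from this, chooses $\lambda$, and estimates the result in each regime. The Ladder Lemma needs no such inequality and no auxiliary potential function. It uses the bound on the steps only to see that a climb overshoots by less than $1$.

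One sign that less is being used is that the proof works for vectors. Suppose that $X_i\in\mathbb{R}^d$, that $\|X_i\|_2\le1$, and that $v_i$ is the conditional mean of $\|X_i\|_2^2$. End a climb when the norm of its sum reaches $h$. The cross terms in Lemma~\ref{lem:cheb} still vanish, so Markov's inequality for the squared norm gives the bound $w/h^2$. By the triangle inequality, Lemma~\ref{lem:ladder} then holds for $\|X\|_2$, with no dependence on $d$. Sharper bounds of this kind are known \cite{Pinelis}, but the exponential method needs a further idea to reach them.

\section{The Lower Bound: Biasing the Steps}\label{sec:lower}

A lower bound requires the player to spend her budget, and we also bound her steps on both sides.

\begin{theorem}[Lower Bound for Small Deviations]\label{thm:lower}
Consider a game with steps in $[-1,1]$ in which $\sum_iv_i=v$ on every play. If $1\le k\le\sqrt v$, then
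\[
\Pr[X\ge k\sqrt v/2]\ge e^{-k^2}/81\ge2^{-8k^2}.
\]
\end{theorem}

The plan is to bias the steps until the deviation has constant probability, and then to pay for the bias.

\begin{proof}
Let $A$ be the event $X\ge k\sqrt v/2$, and let $\theta=k/\sqrt v\le1$. In the \defn{biased game}, the player keeps her strategy, but in each distribution she picks, the value $x$ is reweighted by $1+\theta x$. These weights lie in $[0,2]$ and have mean $1$, so the result is again a probability distribution. Probabilities in the biased game are given by
\[
\tPr[A]=\E[L\cdot\mathbf 1_A],\qquad\text{where } L=\prod_i(1+\theta X_i).
\]

\emph{The bias makes $A$ likely.} Given the past, a biased step has mean $\E[X_i(1+\theta X_i)\mid\text{past}]=\theta v_i$ and second moment at most $2v_i$. So under $\tPr$, the steps $\theta v_i-X_i$ form a game with budget $2v$ and total $k\sqrt v-X$. If $A$ fails, this total exceeds $k\sqrt v/2$. By Lemma~\ref{lem:cheb},
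\[
1-\tPr[A]\le\frac{2v}{2v+k^2v/4}\le\frac89.
\]

\emph{The bias is affordable.} In the original game, $(1+\theta X_i)^2$ has conditional mean $1+\theta^2v_i\le e^{\theta^2v_i}$. So each factor $(1+\theta X_i)^2e^{-\theta^2v_i}$ has conditional mean at most $1$. The product of these factors is $L^2e^{-k^2}$, and therefore $\E[L^2]\le e^{k^2}$.

By the Cauchy--Schwarz inequality,
\[
1/81\le\tPr[A]^2\le\E[L^2]\cdot\Pr[A]\le e^{k^2}\Pr[A].
\]
The last inequality in the theorem holds because $k\ge1$ and $81e<2^8$.
\end{proof}

\section{Fair and Biased Coin Flips}\label{sec:coins}

The classical statements are special cases in which the player ignores the past.

\subsection{Fair Coins}

\begin{corollary}[Fair Coin Flips]\label{cor:fair}
Let $X$ be a sum of $n$ independent uniform $\pm1$ variables. If $1\le k\le\sqrt n$, then
\[
2^{-32k^2}\le\Pr[X\ge k\sqrt n]\le2^{-k^2/100}.
\]
\end{corollary}
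\begin{proof}
Here $v=n$, and the upper bound is Theorem~\ref{thm:upper}(a). For $k\le\sqrt n/2$, the lower bound is Theorem~\ref{thm:lower} with $2k$ in place of $k$. For larger $k$, use $\Pr[X=n]=2^{-n}\ge2^{-4k^2}$.
\end{proof}

\subsection{Biased Coins}

\begin{corollary}[Real-Valued Coin Flips]\label{cor:real}
Let $Z$ be a sum of independent variables $Z_i\in[0,1]$, and let $\mu=\E[Z]$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $1\le k\le\sqrt\mu$, then $\Pr[Z\ge\mu+k\sqrt\mu]\le2^{-k^2/100}$.
\item If $r\ge2$ and $r\mu\ge1$, then $\Pr[Z\ge r\mu]\le r^{-r\mu/400}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The steps $Z_i-\E[Z_i]$ are at most $1$ and cost at most $\E[Z_i^2]\le\E[Z_i]$. They form a game with budget $\mu$ and total $X=Z-\mu$, so (a) is Theorem~\ref{thm:upper}(a).

In (b), Markov's bound $1/r$ suffices if $r\mu<200$. Otherwise take $m=\lfloor r\mu/200\rfloor\ge r\mu/400$ and $h=49$ in Lemma~\ref{lem:ladder}. The event $Z\ge r\mu$ implies $X\ge r\mu/2\ge2m(h+1)$, and $\frac{4\mu}{mh^2}\le\frac{1600}{2401r}\le\frac1r$.
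\end{proof}

For identical coins, both bounds are tight up to the constant in the exponent.

\begin{corollary}[Lower Bounds for Biased Coin Flips]\label{cor:biased}
Let $Z$ count the heads among $n$ independent coins, each of which is heads with probability $p\le1/2$, and let $\mu=np$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $1\le k\le\sqrt\mu$, then $\Pr[Z\ge\mu+k\sqrt\mu]\ge2^{-160k^2}$.
\item If $r\ge2$ and $1\le r\mu\le n$, then $\Pr[Z\ge r\mu]\ge r^{-5r\mu}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (b), one term of the binomial distribution is enough. Let $t=\lceil r\mu\rceil\le\min(n,2r\mu)$. We have $\binom nt\ge(n/t)^t$, and $1-p\ge4^{-p}$ by the convexity of $4^{-p}$ on $[0,1/2]$. Since $\mu/t\ge1/(2r)\ge r^{-2}$,
\[
\Pr[Z=t]\ge\binom ntp^t(1-p)^n\ge(\mu/t)^t\,4^{-\mu}\ge r^{-4r\mu}\cdot r^{-r\mu}.
\]

For (a), first suppose that $k>\sqrt\mu/4$. Since $\mu+k\sqrt\mu\le2\mu$, part (b) with $r=2$ gives the bound $2^{-10\mu}\ge2^{-160k^2}$. Otherwise, apply Theorem~\ref{thm:lower} to $Z-\mu$, with $v=(1-p)\mu\ge\mu/2$ and with $\ell=2k\sqrt{\mu/v}$ in place of $k$. This is allowed because $1\le\ell^2\le8k^2\le\mu/2\le v$. It gives $\Pr[Z-\mu\ge k\sqrt\mu]\ge2^{-8\ell^2}\ge2^{-64k^2}$.
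\end{proof}

\end{document}
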